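# Confidence Bands for Treatment Heterogeneity That Borrow Real-World Data, Are Always Narrower than the Trial's, and Have Optimal Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a simultaneous confidence band for a treatment effect function with $p\ge3$ coefficients from a randomized trial and real-world data of unknown quality. In the Gaussian limit experiment, its coverage is at least nominal whatever the distribution of the real-world data. It is strictly narrower than the trial-only Scheffé band for every patient profile on every data set, which is impossible for $p\le2$. As the effective dimension grows, its width is the smallest attainable by any valid band, with the sharp constant, at every size of the bias. The guarantee of no harm is therefore asymptotically free. With proportional information, a trial of size $m$ permits fully efficient use of $n$ unbiased but untrusted records if and only if $n=o(m\sqrt p)$. The key step is a closed-form Stein confidence sphere with a reduced, data-dependent radius, whose coverage we prove in every dimension $p\ge3$.

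## 1 Introduction

Tailoring treatment to a patient requires knowing the heterogeneity of treatment effect (HTE). A randomized trial (RT) identifies the HTE but is rarely large enough to estimate it well. Real-world (RW) sources such as disease registries are much larger, but they may be confounded in ways that cannot be ruled out.

Motivated by a lung cancer trial and a registry nearly fifty times its size, Yang et al. (2023) proposed an elastic analysis that pools the two sources unless a pre-test rejects their comparability. In their simulations, the elastic confidence intervals are narrower than the trial's when the bias is small and can be wider when it is moderate. They leave open the question of coverage after a data-driven choice of the test threshold. Behind their proposal is a more basic question. Can one confidence statement about the HTE have all three of the following properties?

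1. *Validity*: it has its nominal coverage however the RW data are biased.
2. *No harm*: it is never wider than the trial-only statement, for any patient.
3. *Efficiency*: it is as narrow as validity allows, in particular when the RW data are unbiased.

For a single coefficient, the first two properties leave no room for gain (Joshi, 1969), and validity alone precludes a better rate (Chen et al., 2021). One response is to index intervals by a posited bias bound (Lin et al., 2026). For a vector of effects, Stein shrinkage improves point estimation (Green and Strawderman, 1991; Rosenman et al., 2023), but inference for such estimators remains a difficulty (Yang, Dempsey and Mukherjee, 2026).

Two literatures each address part of the question. The first began with Stein (1962). Brown (1966) and Joshi (1967) showed that the usual confidence sphere is inadmissible for $p\ge3$. Hwang and Casella (1982, 1984) gave explicit recentred spheres with higher coverage and the same radius. Shinozaki (1989) and Tseng and Brown (1997) obtained non-spherical sets of smaller volume, but smaller volume does not imply a narrower band. Spheres with a smaller, data-dependent radius were proposed by Casella and Hwang (1983), Samworth (2005) and Abeysekera and Kabaila (2017), with coverage supported numerically or by expansions. Casella and Hwang (2012) review this work.

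The second literature studies honest adaptive confidence balls (Li, 1989; Beran, 1995; Baraud, 2004; Cai and Low, 2006; Robins and van der Vaart, 2006). Closest to our setting, You et al. (2026) find sharp radii with biased auxiliary studies when the error probability tends to zero and the relative precisions are fixed. They also give a trace criterion for proportional gain under general covariance. Their optimality criterion does not require improvement on every sample.

We show that the three properties are compatible. Theorem 1 gives a closed-form sphere whose radius is always below the usual one. To our knowledge, it is the first such sphere with coverage proved for every parameter value and every $p\ge3$. Theorem 2 spends the surplus coverage of this sphere on a second test. The second test is arbitrary, so it may involve a data-driven threshold. Theorem 3 determines the smallest width of any valid band at a fixed confidence level, allowing non-proportional information matrices and a diverging information ratio, and shows that our band attains it.

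Section 2 gives the setup. Section 3 presents the construction, its optimality, and its validity with estimated variances. Section 4 discusses the scope of the results. All proofs are in the supplementary material.

## 2 Basic setup

### 2.1 Notation, the HTE, and the two estimators

Let the HTE at the patient profile $z\in\mathbb R^p$ be $\tau(z)=z^{\rm T}\psi_0$. For a monotone link, bands for $z^{\rm T}\psi_0$ can be transformed. Let $\hat\psi_{\rm rt}$ and $\hat\psi_{\rm rw}$ be estimators computed separately from the RT and RW samples, of sizes $m$ and $n$. Until Section 3.4 we work in the Gaussian limit experiment.

**Assumption 1 (RT validity).** $\hat\psi_{\rm rt}\sim N(\psi_0,V_{\rm rt})$, where $V_{\rm rt}$ is known and positive definite, and $\hat\psi_{\rm rt}$ is independent of $\hat\psi_{\rm rw}$.

**Assumption 2 (RW working model).** $\hat\psi_{\rm rw}\sim N(\psi_0+\eta,V_{\rm rw})$, where the bias $\eta\in\mathbb R^p$ is unknown and $V_{\rm rw}$ is known, with $0\prec V_{\rm rw}\preceq V_{\rm rt}$.

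Coverage will rest on Assumption 1 alone. Assumption 2 is used to tune the procedure and to evaluate its width. The pooled estimator is

$$\hat\psi_{\rm eff}=V_{\rm eff}(V_{\rm rt}^{-1}\hat\psi_{\rm rt}+V_{\rm rw}^{-1}\hat\psi_{\rm rw}),\qquad V_{\rm eff}=(V_{\rm rt}^{-1}+V_{\rm rw}^{-1})^{-1}.$$

We write $V_{\text{rt-eff}}=V_{\rm rt}-V_{\rm eff}$ and $|y|_Q^2=y^{\rm T}Qy$. Throughout, $0<\alpha\le1/4$. The upper $\alpha$ quantiles of $\chi^2_p$ and $N(0,1)$ are $c^2$ and $\zeta_\alpha$.

### 2.2 Regions and bands

A confidence region $\mathcal C$ gives the simultaneous band $[\inf_{\mathcal C}z^{\rm T}\psi,\ \sup_{\mathcal C}z^{\rm T}\psi]$, which covers the whole HTE function whenever $\psi_0\in\mathcal C$. Conversely, any simultaneous band gives a region, namely the set of $\psi$ whose HTE functions it contains. The trial-only Wald region gives the Scheffé band

$$z^{\rm T}\hat\psi_{\rm rt}\pm c\,\sigma_{\rm rt}(z),\qquad \sigma_{\rm rt}^2(z)=z^{\rm T}V_{\rm rt}z. \tag{1}$$

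We identify a candidate $\psi$ with $\theta=V_{\rm rt}^{-1/2}(\psi-\hat\psi_{\rm rw})$, and let $\theta_0$ correspond to $\psi_0$. The standardized discrepancy between the sources is

$$D=V_{\rm rt}^{-1/2}(\hat\psi_{\rm rt}-\hat\psi_{\rm rw})=\theta_0+\varepsilon ,$$

where $\varepsilon\sim N(0,I_p)$ is independent of $\theta_0$. A region that is valid for every fixed $\theta_0$ is therefore valid conditionally on the RW data, whatever their distribution.

## 3 Elastic confidence regions

### 3.1 A sphere with a smaller radius on every sample

Put

$$a=\max(p-3,\,1/4),\qquad \kappa=\frac{a}{3(p-1)},\qquad q=|D|^2+c^2+2a .$$

Let $\mathcal S(D)$ be the closed ball with centre $(1-a/q)D$ and squared radius

$$r^2(D)=c^2-\frac{\kappa ac^2}{q}-\frac{a^2(c^2+2a)}{q^2}. \tag{2}$$

**Theorem 1.** *Let $p\ge3$. Then $0<r(D)<c$ for every $D$, and*

$$\mathbb P\{\theta\in\mathcal S(\theta+\varepsilon)\}\ge1-\alpha\qquad\text{for every }\theta\in\mathbb R^p .$$

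*Hence, under Assumption 1, the band*

$$z^{\rm T}\Big\{\hat\psi_{\rm rt}-\frac aq(\hat\psi_{\rm rt}-\hat\psi_{\rm rw})\Big\}\pm r(D)\,\sigma_{\rm rt}(z) \tag{3}$$

*covers the whole HTE function with probability at least $1-\alpha$. It is strictly narrower than (1) at every $z\ne0$ on every data set.*

The centre has the form used by Brown (1966) and Joshi (1967). Like Hwang and Casella (1982), we show that the coverage decreases to $1-\alpha$ as $|\theta|$ grows. The new ingredients are a radius for which the coverage event factorizes, an integration by parts along the boundary of that event, and an inversion in $|\theta|$ that handles small values.

**Example 1.** With a very large unbiased registry, $|D|^2$ is typically near $p$. At $|D|^2=p$ and $\alpha=0.05$, formula (2) gives the following width ratios.

| $p$ | 3 | 5 | 10 | 20 | 50 | $\infty$ |
|---|---|---|---|---|---|---|
| $r/c$ | 0.999 | 0.985 | 0.953 | 0.926 | 0.900 | 0.854 |

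These reductions leave some coverage unused. Section 3.2 spends the remainder.

**Remark 1 (Three coefficients are necessary).** Joshi (1969) proved that for $p\le2$, a possibly randomized confidence set with coverage at least $1-\alpha$ and expected volume at most that of the usual set, at every parameter value, equals the usual set almost everywhere. Hold the mean of $\hat\psi_{\rm rw}$ fixed in Assumption 2, so that the RW data act only as randomization. By the isodiametric inequality, a band that is always narrower than (1) gives a region of smaller volume. No such band is valid for $p\le2$.

### 3.2 Spending the surplus coverage

Let $Y(\theta,D)$ be any real measurable statistic whose large values speak against $\theta$. For each candidate $\theta$, define the Gaussian probabilities

$$\begin{aligned}
\Gamma_\theta(y)&=\mathbb P\{\theta\in\mathcal S(\theta+\varepsilon),\ Y(\theta,\theta+\varepsilon)<y\},\\
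\pi_\theta(y)&=\mathbb P\{Y(\theta,\theta+\varepsilon)\ge y\},\qquad
\nu(\theta)=\mathbb P\{\theta\notin\mathcal S(\theta+\varepsilon)\}.
\end{aligned}$$

Thus $\pi_\theta\{Y(\theta,D)\}$ is the ordinary p-value based on $Y$. Define

$$\mathcal C_Y=\big\{\theta\in\mathcal S(D):\ \Gamma_\theta\{Y(\theta,D)\}\le1-\alpha\big\}. \tag{4}$$

**Theorem 2.** *Let $p\ge3$ and suppose Assumption 1 holds.*

*(a) The region $\mathcal C_Y$ has coverage at least $1-\alpha$. Its coverage is exactly $1-\alpha$ if $Y(\theta,\theta+\varepsilon)$ has no atoms for any $\theta$.*

*(b) Its band lies inside (3), and so is strictly narrower than (1) at every $z\neq0$ on every data set.*

*(c) Every $\theta\in\mathcal C_Y$ satisfies $\pi_\theta\{Y(\theta,D)\}\ge\alpha-\nu(\theta)$. For a constant $C$ depending only on $\alpha$,*

$$\nu(\theta)\le C\exp\Big\{-\frac{p^3}{C(p+|\theta|^2)^2}\Big\}. \tag{5}$$

Part (c) bounds the cost of doing no harm. Where $|\theta|^2=O(p)$, the region $\mathcal C_Y$ excludes everything that $Y$ alone would reject at a level exponentially close to $\alpha$.

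**Remark 2 (Data-driven thresholds).** One may take $Y$ to be the distance from the candidate to the elastic estimator of Yang et al. (2023), with its threshold chosen by any measurable function of $D$. This includes their plug-in rule. The selection is repeated inside $\Gamma_\theta$, so (4) is a valid post-selection region.

### 3.3 Optimal width

Fix a positive definite matrix $Q$. We measure a region by

$$w_Q(\mathcal C)=\tfrac14\sup_{\psi,\psi'\in\mathcal C}|\psi-\psi'|_Q^2=\sup_{z\ne0}\frac{(\text{half-width of the band at }z)^2}{z^{\rm T}Q^{-1}z},$$

with $w_Q(\emptyset)=0$. The choices $Q=V_{\rm rt}^{-1}$ and $Q=V_{\rm eff}^{-1}$ compare the band with the trial-only and pooled Scheffé bands. Taking $Q$ to be the second moment matrix of the profiles measures mean square distance in the target population. Put

$$v_{\rm eff}={\rm tr}(QV_{\rm eff}),\quad t={\rm tr}(QV_{\text{rt-eff}}),\quad F^2=2\,{\rm tr}\{(QV_{\text{rt-eff}})^2\},\quad\Lambda=\lambda_{\max}(QV_{\text{rt-eff}}),$$

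and

$$\rho(s)=v_{\rm eff}+\frac{ts}{t+s}.$$

If the pooled estimator has squared $Q$-bias $s$, then $\rho(s)$ is the risk of the best convex combination of $\hat\psi_{\rm rt}$ and $\hat\psi_{\rm eff}$. We replace $s$ by an upper confidence limit and set

$$T_Q=|\hat\psi_{\rm rt}-\hat\psi_{\rm eff}|_Q^2,\qquad \hat s=(T_Q-t+\zeta_\alpha F)_+,\qquad \hat\lambda=\frac t{t+\hat s},$$

$$Y=\frac{|(1-\hat\lambda)\hat\psi_{\rm rt}+\hat\lambda\hat\psi_{\rm eff}-\psi|_Q^2-\rho(\hat s)}{\rho(\hat s)+F}. \tag{6}$$

This statistic is a function of $(\theta,D)$, and it has no atoms (Section S2). Comparing a loss with an estimate of it follows Stein (1981) and Beran (1995). Let $\mathcal C_{\rm elas}$ be the region (4) for the statistic (6).

For $s\ge0$, consider the biases

$$\mathcal H(s)=\{\eta:\ |V_{\rm eff}V_{\rm rw}^{-1}\eta|_Q^2\le s,\ \ \eta^{\rm T}V_{\rm rt}^{-1}\eta\le p^{5/4}\}.$$

The first condition bounds the bias of $\hat\psi_{\rm eff}$. The second allows a diverging number of trial standard errors in every coordinate. For fixed $\beta\in(0,1/2]$, let $W(\mathcal C,s)$ be the infimum of the $w$ such that $\mathbb P\{w_Q(\mathcal C)\le w\}\ge1-\beta$ for all $\psi_0$ and all $\eta\in\mathcal H(s)$.

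**Theorem 3.** *Consider any sequence of problems satisfying Assumptions 1 and 2 with $\Lambda/F\to0$. Then, uniformly in $s\ge0$,*

$$W(\mathcal C_{\rm elas},s)\ \sim\ \inf_{\mathcal C}W(\mathcal C,s)\ \sim\ \rho\{s+(\zeta_\alpha+\zeta_\beta)F\}, \tag{7}$$

*where $\sim$ means that the ratio tends to one. The infimum is over all regions with coverage at least $1-\alpha$ for every $(\psi_0,\eta)\in\mathbb R^{2p}$. If $Q=V_{\rm rt}^{-1}$, the second condition in $\mathcal H(s)$ can be omitted.*

The competitors in (7) may be tuned to $s$ and $\beta$, may rely on Assumption 2 for coverage, and may be wider than (1). None of these freedoms helps to first order. The whole price of not knowing the bias is the addition of $(\zeta_\alpha+\zeta_\beta)F$ to $s$.

The condition $\Lambda/F\to0$ says that no single direction dominates. It implies $p\to\infty$, and is equivalent to it when $Q=V_{\rm rt}^{-1}$.

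**Corollary 1.** *Let $H=V_{\rm rw}^{-1}V_{\rm rt}$, and suppose $\lambda_{\max}(H)^2/{\rm tr}(H^2)\to0$. Consider the largest squared ratio, over $z$, of the width of a valid band to that of the pooled Scheffé band. At $\eta=0$, the smallest $1-\beta$ quantile of this ratio attainable uniformly in $\psi_0$ is asymptotic to*

$$1+(\zeta_\alpha+\zeta_\beta)\frac{\{2\,{\rm tr}(H^2)\}^{1/2}}{p},$$

*and $\mathcal C_{\rm elas}$ attains it. Full efficiency is therefore possible if and only if ${\rm tr}(H^2)=o(p^2)$.*

This is Theorem 3 with $Q=V_{\rm eff}^{-1}$ and $s=0$, because then $v_{\rm eff}=p\sim c^2$, $QV_{\text{rt-eff}}=H$ and $F=o(t)$.

**Example 2.** Let $H=(n/m)I_p$ with $n\ge m$, and let $p\to\infty$. At $\eta=0$, the optimal width equals that of a trial-only band based on

$$\frac{m+n}{1+(\zeta_\alpha+\zeta_\beta)(n/m)\sqrt{2/p}}$$

patients, to first order. Every RW record counts in full when $n=o(m\sqrt p)$. No registry can raise the effective size above $m\sqrt{p/2}/(\zeta_\alpha+\zeta_\beta)$.

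### 3.4 Estimated variances

We now return to fixed $p\ge3$ and estimators that are only asymptotically normal. In standardized coordinates, (6) depends on the design through

$$A=V_{\rm rt}^{1/2}QV_{\rm rt}^{1/2},\qquad B=V_{\rm rt}^{1/2}(V_{\rm rt}+V_{\rm rw})^{-1}V_{\rm rt}^{1/2},$$

and it is unchanged when $A$ is rescaled. Form the regions with estimates $\hat V_{\rm rt}$, $\hat A$ and $\hat B$. Theorem 2(b) continues to hold exactly, with $\hat V_{\rm rt}$ in (1).

**Theorem 4.** *Let $m\to\infty$ along any sequence of data distributions such that:*

*(i) $\sqrt m(\hat\psi_{\rm rt}-\psi_0)\to N(0,\Sigma)$ in distribution, and $m\hat V_{\rm rt}\to\Sigma\succ0$ in probability;*

*(ii) $\hat\psi_{\rm rw}$ is independent of the RT sample;*

*(iii) $(\hat A,\hat B)$ converges in probability to constant matrices $(A,B)$ with $A\succ0$ and $0\prec B\prec I$.*

*Then $\mathbb P(\psi_0\in\mathcal C_{\rm elas})\to1-\alpha$, and (3) has asymptotic coverage at least $1-\alpha$.*

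Yang et al. (2023) give conditions for (i) for their trial-only efficient score estimator. The limit $B$ need not reflect the true RW variance. No unconfoundedness, transportability or nuisance rate condition is placed on the RW sample.

## 4 Concluding remarks

With at least three coefficients, an untrusted registry can narrow the simultaneous band for every patient on every data set without loss of coverage. With many coefficients, one band does this and is also as narrow as any valid band.

The results have limits. They concern bands that are simultaneous over all profiles. For a small prespecified set of profiles, a trial-only band calibrated to that set can be much narrower than (1). The closed-form gain is tiny at $p=3$, and Remark 1 rules out any such gain in the two-coefficient lung cancer analysis of Yang et al. (2023). Theorem 3 concerns growing dimension in the Gaussian experiment, whereas Theorem 4 keeps $p$ fixed.

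Finally, unlike (3), the region (4) requires numerical inversion and can be empty, with probability at most $\alpha$. We have not studied its width numerically at moderate $p$.

---

# Supplementary material

Sections S1–S4 prove Theorems 1–4 in order.

## S1 Proof of Theorem 1

Since $\alpha\le1/4$, we have $c^2>4.1$, because the upper quartile of $\chi_3^2$ is $4.108\ldots$. We also have $c^2>p-1>a$, because the median of $\chi^2_p$ exceeds $p-1$. As $\kappa\le1/3$ and $q\ge c^2+2a\ge3a$, it follows that $c^2>r^2\ge c^2-c^2/9-a/3>0$.

### S1.1 The coverage event

By rotation, let $\theta=(\ell,0,\ldots,0)$ with $\ell\ge0$, and let $P(\ell)$ be the coverage. Write

$$\xi=\varepsilon_1,\qquad R=|\varepsilon|^2,\qquad T=|D|^2=\ell^2+2\ell\xi+R,$$

$$h=c^2+a,\qquad j=2a+\kappa c^2,\qquad e=h-j\ge-c^2/3,\qquad x=h-R .$$

Expanding $|\varepsilon-aD/q|^2\le r^2$ gives $(R-c^2)q\le2a\,\varepsilon^{\rm T}D-a^2-\kappa ac^2$. Substituting $2\varepsilon^{\rm T}D=R+T-\ell^2$ and $q=T+h+a$ shows that coverage occurs exactly when

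$$\Psi:=(h-R)(h+T)-a(\ell^2+j)\ge0. \tag{S1}$$

Equivalently,

$$(h-R)\Big(1+\frac{R+e+2\ell\xi}{\ell^2+j}\Big)\ge a. \tag{S2}$$

We need two facts:

$$R\le c^2/3\ \Rightarrow\ \Psi>0,\qquad\qquad \Psi=0\ \Rightarrow\ x\le j . \tag{S3}$$

For the first, put $u=2c^2/(3a)$, so that $x\ge a(1+u)$. Since $\ell\le\sqrt T+\sqrt R$,

$$\ell^2+j\le(1+u)T+(1+1/u)R+j\le(1+u)T+\tfrac23c^2+\tfrac52a<(1+u)(T+h).$$

The last step uses $(1+u)h\ge a+7c^2/3$ and $c^2>a$.

For the second, suppose $\Psi=0$ and $x>j$. Then $\ell^2+j\le2T+2R+j<2(T+h)$. By (S1), $x<2a\le j$, a contradiction.

### S1.2 The derivative of the coverage

Let $\ell>0$. The pair $(\xi,R)$ has density proportional to $\exp(-R/2)(R-\xi^2)^{(p-3)/2}$ on $R>\xi^2$.

On $R\ge\xi^2$, condition (S1) requires a product of two positive affine functions of $(\xi,R)$ to be at least a positive constant. The coverage event is therefore convex and compact in this plane. Also, $\partial\Psi/\partial R=-(T+R)\le-\ell^2/2<0$. Hence the event has the form

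$$\{\xi_-\le\xi\le\xi_+,\ \ \xi^2\le R\le R(\xi)\},$$

where $\xi_-<0<\xi_+$ by (S3), $\Psi=0$ at $R=R(\xi)$, and $S(\xi)=R(\xi)-\xi^2$ vanishes at $\xi_\pm$.

In this subsection and the next, $R$, $T$ and $x$ are evaluated on the boundary curve $R=R(\xi)$. On it, $c^2/3<R<h$. Put $U=x/(T+R)>0$. Implicit differentiation, with $a/x=(T+h)/(\ell^2+j)$, gives

$$\frac{\partial R}{\partial\xi}=2\ell U,\qquad
\frac{\partial\log U}{\partial\xi}=-\frac{4\ell(1+U)}{T+R},\qquad
\frac{\partial R}{\partial\ell}=-\frac{2U\{(\ell^2-j)\xi+\ell(R+e)\}}{\ell^2+j}. \tag{S4}$$

In particular, $S$ is strictly concave, so its zeros $\xi_\pm$ are simple and depend smoothly on $\ell$.

Let $\mathbb E_w$ denote the average over $[\xi_-,\xi_+]$ with weight $w=U\exp(-R/2)S^{(p-3)/2}$. In Leibniz's rule for $P'(\ell)$ the endpoint terms vanish, because $S(\xi_\pm)=0$. So $-P'(\ell)$ is a positive multiple of

$$\mathbb E_w\{(\ell^2-j)\xi+\ell(R+e)\}.$$

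The function $wS$ vanishes at $\xi_\pm$, and by (S4),

$$(wS)'=w\Big[(p-1)(\ell U-\xi)-\ell S\Big\{U+\frac{4(1+U)}{T+R}\Big\}\Big].$$

Integrating this identity eliminates $\mathbb E_w\xi$. Thus $-P'(\ell)$ is a positive multiple of $\mathbb E_wJ$, where

$$J=R+e+G-\frac{(G+G_1)S}{p-1},\qquad G=(\ell^2-j)U,\qquad G_1=\frac{4(\ell^2-j)(1+U)}{T+R}. \tag{S5}$$

### S1.3 The coverage decreases for $\ell^2\ge j$

Let $\ell^2\ge j$, so that $G,G_1\ge0$. Put $\sigma=(S/R)^{1/2}$. Since $\sigma^2+\xi^2/R=1$, the Cauchy–Schwarz inequality gives

$$\ell^2\sigma+2\ell|\xi|\le(\ell^4+4\ell^2R)^{1/2}\le\ell^2+2R.$$

Therefore $T+R\ge\ell^2\sigma$.

Because $x=a(\ell^2+j)/(T+h)$ and $h>R$, we have $G\le a\ell^4/(T+R)^2$. Hence

$$GS\le aR. \tag{S6}$$

Next, with $u=j/\ell^2$, the bound $x\le j$ from (S3) gives

$$G_1S\le4R(1-u)(\sigma+u)\le R(1+\sigma)^2\le2R(1+\sigma^2)=4R-2\xi^2. \tag{S7}$$

*The case $p\ge4$.* Write $N=p-1=a+2$, and recall that $e=(1-\kappa)c^2-a$ with $\kappa=a/(3N)$. We show that $J\ge0$ pointwise.

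Suppose $R\ge N$. Then $G-GS/N\ge a(1-R/N)$. This follows from (S6) if $G\ge a$, and from $S\le R$ if $G<a$. With (S7) and $R<c^2+a$, we obtain

$$J\ge(1-\kappa)c^2-\frac{2R}{N}\ge\frac{2a}N\Big(\frac{c^2}3-1\Big)>0 .$$

Suppose $R<N$. Then $G-GS/N\ge0$, so $J\ge(1-\kappa)c^2-a+R(1-4/N)$. For $N\ge4$, the bounds $R>c^2/3$ and $c^2>N$ give

$$J\ge c^2\Big(1-\frac2{3N}\Big)-(N-2)>0.$$

For $N=3$, we get $J\ge8c^2/9-2>0$.

*The case $p=3$.* Here $a=1/4$, $\kappa=1/24$ and $e>0$. By (S5)–(S7),

$$J\ge e-\tfrac98R+\xi^2\ge e-\tfrac98h+\xi^2 .$$

By (S4), $(\log w)'=-4\ell(1+U)/(T+R)-\ell U$. This increases in $\xi$, because $U$ decreases and $T+R$ increases. So $w$ is convex.

By (S3), $\xi_\pm^2=R(\xi_\pm)\ge e$, and hence $[\xi_-,\xi_+]$ contains $[-\sqrt e,\sqrt e]$. On the latter interval, $w(\xi)+w(-\xi)$ is nondecreasing in $|\xi|$. The weighted mean of $\xi^2$ there is therefore at least its uniform mean $e/3$. Outside that interval, $\xi^2\ge e$. Thus $\mathbb E_w\xi^2\ge e/3$, and

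$$\mathbb E_wJ\ge\frac{4e}3-\frac{9h}8=\frac{11}{72}c^2-\frac{59}{96}>0,$$

since $c^2>4.1$.

In both cases $P$ is nonincreasing for $\ell\ge\sqrt j$. By (S2) and dominated convergence, $P(\ell)\to\mathbb P(|\varepsilon|^2\le c^2)=1-\alpha$ as $\ell\to\infty$. Hence $P(\ell)\ge1-\alpha$ for $\ell\ge\sqrt j$.

### S1.4 Inversion for $\ell^2<j$

Let $0<\ell<\sqrt j$ and $\tilde\ell=j/\ell>\sqrt j$. Then

$$\frac{\tilde\ell}{\tilde\ell^2+j}=\frac{\ell}{\ell^2+j},\qquad\frac1{\tilde\ell^2+j}<\frac1{\ell^2+j}.$$

Suppose $\varepsilon$ satisfies (S2) at $\tilde\ell$, so that $R<h$. If $R\le c^2/3$, it satisfies (S2) at $\ell$ by (S3). If $R>c^2/3$, then $R+e>0$, and the display shows that it again satisfies (S2) at $\ell$. Therefore $P(\ell)\ge P(\tilde\ell)\ge1-\alpha$.

For $\ell=0$, the same two cases show that (S2) holds whenever $R\le c^2$. ∎

## S2 Proof of Theorem 2

(a) Condition on $\theta_0=\theta$. The function $\Gamma_\theta$ is nondecreasing and left-continuous. Its limit at $+\infty$ is $1-\nu(\theta)\ge1-\alpha$, by Theorem 1. Let $y^*=\sup\{y:\Gamma_\theta(y)\le1-\alpha\}$.

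If $y^*=\infty$, the coverage is $1-\nu(\theta)=1-\alpha$. Otherwise, coverage occurs exactly when $\theta\in\mathcal S(D)$ and $Y\le y^*$. This has probability $\Gamma_\theta(y^*+)\ge1-\alpha$, with equality if $\Gamma_\theta$ is continuous.

(b) This holds because $\mathcal C_Y\subset\mathcal S(D)$.

(c) The first claim follows from $\Gamma_\theta(y)\ge1-\pi_\theta(y)-\nu(\theta)$.

For (5), use the notation of Section S1.1. If $R\ge5c^2/6$ and $2\ell\xi\ge-c^2/3$, then $R+e+2\ell\xi\ge c^2/6$. By (S2),

$$\nu(\theta)\le\mathbb P(R<5c^2/6)+\mathbb P(2\ell\xi<-c^2/3)+\mathbb P\Big\{R>c^2+\frac{ac^2}{6(\ell^2+j)+c^2}\Big\}.$$

For all large $p$, we have $p\le c^2\le1.1p$, $a\ge p/2$ and $j\le3p$. The standard chi-square and normal tail bounds show that the three terms are at most $\exp(-p/C)$, $\exp\{-p^2/(C\ell^2)\}$ and $\exp[-p^3/\{C(p+\ell^2)^2\}]$. This gives (5). The finitely many remaining $p$ are covered by enlarging $C$. ∎

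*The statistic (6) has no atoms.* In standardized coordinates, $T_Q=|BD|_A^2$, and the squared norm in (6) is

$$L=|\varepsilon-\hat\lambda BD|_A^2,\qquad D=\theta+\varepsilon. \tag{S8}$$

On $\{\hat s=0\}$, $Y$ is a nonconstant quadratic in $\varepsilon$, since $B\prec I$. The set $\{\hat s>0\}$ is open and connected, and $Y$ is real-analytic and unbounded on it. So every level set of $Y$ has Lebesgue measure zero.

## S3 Proof of Theorem 3

Let $d_1,\ldots,d_p$ be the eigenvalues of $B^{1/2}AB^{1/2}$. Then

$$t=\sum d_i,\qquad F^2=2\sum d_i^2,\qquad\Lambda=\max d_i,\qquad v_{\rm eff}={\rm tr}\{A(I-B)\}.$$

Assumption 2 gives $I/2\preceq B\prec I$. Hence $\|A\|\le2\Lambda$ and ${\rm tr}(A^2)\le2F^2$. Also $F^2\le2\Lambda t$, so $F=o(t)$.

With $\mu=-V_{\rm rt}^{-1/2}\eta$, we have $D\sim N(\mu,B^{-1})$, and $\mathcal H(s)$ becomes $\{|B\mu|_A^2\le s,\ |\mu|^2\le p^{5/4}\}$.

It suffices to prove (7) along an arbitrary sequence of values of $s$. Put $s^*=s+(\zeta_\alpha+\zeta_\beta)F$, and note that $F=O\{\rho(s^*)\}$. Fix $\delta\in(0,1)$.

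### S3.1 Upper bound

First let $\theta$ be nonrandom and $D=\theta+\varepsilon$. All stochastic orders in this step are uniform in $\theta$. Write $\hat\rho=\rho(\hat s)=v_{\rm eff}+(1-\hat\lambda)t$ and $g=|B\theta|_A^2$.

Let $M_0$, $M_1$ and $M_2$ be $|\varepsilon|_A^2$, $-|B\varepsilon|_A^2$ and $|(I-B)\varepsilon|_A^2$, each minus its mean. Let $M_3=-2\varepsilon^{\rm T}AB\theta$. Their variances are at most $4F^2$, $F^2$, $4\Lambda v_{\rm eff}$ and $8\Lambda g$, respectively. Direct expansion gives

$$|\varepsilon|_A^2=v_{\rm eff}+t+M_0,\qquad|\varepsilon-BD|_A^2=T_Q+v_{\rm eff}-t+M_1+M_2+M_3 .$$

By (S8),

$$L=(1-\hat\lambda)|\varepsilon|_A^2+\hat\lambda|\varepsilon-BD|_A^2-\hat\lambda(1-\hat\lambda)T_Q.$$

Since $T_Q\le t/\hat\lambda-\zeta_\alpha F$, these identities yield

$$L-\hat\rho\le\hat\lambda(M_1-\zeta_\alpha F)+(1-\hat\lambda)(M_0+\hat\lambda\zeta_\alpha F)+\hat\lambda M_2+\hat\lambda M_3. \tag{S9}$$

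The last three terms are $o_{\mathbb P}(\hat\rho+F)$, for the following reasons.

- The first is $(\hat\rho/t)\,O_{\mathbb P}(F)$, because $1-\hat\lambda\le\hat\rho/t$.
- The second is $O_{\mathbb P}\{(\Lambda v_{\rm eff})^{1/2}\}$, and $\Lambda=o(F)$.
- For the third, note that $T_Q=g+{\rm tr}(AB^2)+O_{\mathbb P}\{F+(\Lambda g)^{1/2}\}$ and $t-{\rm tr}(AB^2)\le v_{\rm eff}$. Hence $g\le2(\hat s+v_{\rm eff})+O_{\mathbb P}(F)$. As $\hat\lambda\hat s=(1-\hat\lambda)t$, we get $\hat\lambda^2g\le2\hat\rho+O_{\mathbb P}(F)$. So $\hat\lambda M_3=O_{\mathbb P}[\{\Lambda(\hat\rho+F)\}^{1/2}]$.

Therefore $Y\le(M_1/F-\zeta_\alpha)_++o_{\mathbb P}(1)$. The variable $M_1/F$ is a weighted sum of independent centred $\chi^2_1$ variables, with variance at most one and largest absolute weight at most $\Lambda/F$. Its subsequential limits are centred normal with variance at most one. Thus

$$\limsup\ \sup_\theta\pi_\theta(\delta)\le1-\Phi(\zeta_\alpha+\delta/2)<\alpha .$$

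By (5), $\nu(\theta)\to0$ uniformly on $|\theta|^2\le p^{4/3}$. Theorem 2(c) now shows that eventually, for every $D$, each $\theta\in\mathcal C_{\rm elas}$ with $|\theta|^2\le p^{4/3}$ has $Y<\delta$. All such $\theta$ lie in one $A$-ball of squared radius $(1+\delta)\hat\rho+\delta F$.

Now let $D\sim N(\mu,B^{-1})$ with $\eta\in\mathcal H(s)$. Every $\theta\in\mathcal S(D)$ has $|\theta|\le|D|+c$, and $|D|^2=O_{\mathbb P}(p^{5/4})$. So, with probability tending to one uniformly,

$$w_Q(\mathcal C_{\rm elas})\le(1+\delta)\rho(\hat s)+\delta F .$$

Moreover,

$$T_Q\le t+s+FZ+O_{\mathbb P}\{(\Lambda s)^{1/2}\},$$

where $Z=\{|B(D-\mu)|_A^2-t\}/F$ has a law free of $\mu$ that tends to $N(0,1)$. With probability at least $\Phi(\zeta_\beta+\delta)-o(1)$, which eventually exceeds $1-\beta$, we have $\hat s\le s^*+\delta(s+2F)$. The function $\rho$ is increasing and satisfies $\rho(ku)\le k\rho(u)$ for $k\ge1$. Letting $\delta\downarrow0$ gives

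$$W(\mathcal C_{\rm elas},s)\le\{1+o(1)\}\rho(s^*).$$

Finally, let $Q=V_{\rm rt}^{-1}$, so that $A=I$. A bias with $|B\mu|^2\le s$ and $|\mu|^2>p^{5/4}$ forces $s\ge p^{5/4}/4$. Then $\rho(s^*)\sim p\sim c^2$, and the bound follows from $w_Q(\mathcal C_{\rm elas})<c^2$.

### S3.2 Lower bound

The reduction to testing follows Li (1989) and Baraud (2004). The priors are of the kind used by Ermakov (1990).

Let $\mathcal C$ be any valid region. Standardize so that $V_{\rm rt}=I$, and work in an eigenbasis of $B^{1/2}AB^{1/2}$. For $K={\rm diag}(k_i)\succeq0$, let $\mathbb P_K$ be the joint law under the independent priors

$$\psi_0\sim N(0,p^2I),\qquad\mu\sim N(0,B^{-1/2}KB^{-1/2}).$$

The data are equivalent to $(\psi_0+\varepsilon,D)$, and $(\varepsilon,D)$ is independent of $\psi_0$. The laws of $(\psi_0+\varepsilon,\varepsilon,D)$ and $(\psi_0,\varepsilon,D)$ differ in total variation by at most $\mathbb E|\varepsilon|/p\to0$. Up to $o(1)$, we may therefore treat $\hat\psi_{\rm rt}$ as independent of $(\varepsilon,D)$, with a law free of $K$. Coverage is the event $\varepsilon\in\hat\psi_{\rm rt}-\mathcal C$.

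The coordinates of $B^{1/2}D$ are independent $N(0,1+k_i)$. Given the data, $\varepsilon$ is Gaussian with covariance $\Sigma_K=I-B^{1/2}(I+K)^{-1}B^{1/2}$. Put

$$v_K={\rm tr}(A\Sigma_K)=v_{\rm eff}+\sum_i\frac{d_ik_i}{1+k_i}.$$

For a centred Gaussian measure $\gamma$ and a compact convex set $E$, log-concavity (Prékopa, 1973) gives

$$\gamma\{(E-E)/2\}\ge\{\gamma(E)\gamma(-E)\}^{1/2}=\gamma(E).$$

If $E$ has $A$-diameter at most $2\sqrt w$, then $(E-E)/2\subset\{|y|_A^2\le w\}$. Apply this to the closed convex hull of $\hat\psi_{\rm rt}-\mathcal C$, shifted by the conditional mean of $\varepsilon$. If $w_Q(\mathcal C)\le(1-\delta)v_K$, Chebyshev's inequality bounds the conditional coverage by $4\Lambda/(\delta^2v_K)$. Whenever $v_K/F$ is bounded away from zero, validity therefore forces

$$\mathbb P_K\{w_Q(\mathcal C)\le(1-\delta)v_K\}\le\alpha+o(1). \tag{S10}$$

Under the prior, $|B\mu|_A^2=\sum d_ik_iZ_i^2$ with independent standard normal $Z_i$. If the $k_i$ are bounded, then $|\mu|^2=O_{\mathbb P}(p)$. By passing to subsequences, it suffices to consider two cases.

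*Case 1: $s/F\to\infty$.* Take $k_i=\min\{(1-\delta)s/t,\,1/\delta\}$ for all $i$. Since $\Lambda/t\to0$, the bias lies in $\mathcal H(s)$ with probability tending to one. Hence any $w>W(\mathcal C,s)$ has $\mathbb P_K\{w_Q(\mathcal C)\le w\}\ge1-\beta-o(1)$. As $1-\beta>\alpha$ and $v_K\ge(1-\delta)\rho(s)$, (S10) eventually gives

$$W(\mathcal C,s)\ge(1-\delta)^2\rho(s).$$

In this case $\rho(s)\sim\rho(s^*)$.

*Case 2: $s/F\to\sigma<\infty$.* Let $K(u)={\rm diag}(2ud_i/F)$, and put

$$u_0=(1-\delta)\sigma,\qquad\Delta=(1-\delta)(\zeta_\alpha+\zeta_\beta),\qquad u_1=u_0+\Delta .$$

Under $K(u_0)$, the bias lies in $\mathcal H(s)$ with probability tending to one. It is exactly zero if $\sigma=0$.

Write the variance ratios of the coordinates of $B^{1/2}D$ under the two priors as $1+\gamma_i$. Then $\max\gamma_i\to0$ and $\sum\gamma_i^2\to2\Delta^2$. Under $\mathbb P_{K(u_0)}$, the log likelihood ratio is

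$$\frac12\sum_i\Big\{\frac{\gamma_iZ_i^2}{1+\gamma_i}-\log(1+\gamma_i)\Big\},$$

which converges in distribution to $N(-\Delta^2/2,\Delta^2)$. By the Neyman–Pearson lemma, any $w>W(\mathcal C,s)$ satisfies

$$\mathbb P_{K(u_1)}\{w_Q(\mathcal C)\le w\}\ge\Phi(\zeta_\beta-\Delta)-o(1).$$

Here $\Phi(\zeta_\beta-\Delta)>\alpha$. Also,

$$v_{K(u_1)}=v_{\rm eff}+\{1+o(1)\}u_1F\ge\{1-\delta-o(1)\}\rho(s^*).$$

So (S10) gives $W(\mathcal C,s)\ge\{(1-\delta)^2-o(1)\}\rho(s^*)$.

Letting $\delta\downarrow0$ in both cases proves the lower bound. Enlarging $\mathcal H(s)$ can only increase $W$, so the bound also holds without the second condition in $\mathcal H(s)$. Since $\mathcal C_{\rm elas}$ is valid by Theorem 2, (7) follows. ∎

## S4 Proof of Theorem 4

Let $\Theta$ be the one-point compactification of $\mathbb R^p$. With $D=\theta+\varepsilon$, put

$$f(\varepsilon,\theta)=|\varepsilon-aD/q|^2-r^2(D),$$

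so that $\theta\in\mathcal S(D)$ exactly when $f\le0$.

As $|\theta|\to\infty$, both $aD/q$ and $\hat\lambda BD$ tend to zero, locally uniformly in $(\varepsilon,A,B)$. So $f$ and $Y$ extend continuously to $\theta=\infty$, with values

$$f=|\varepsilon|^2-c^2,\qquad Y=\frac{|\varepsilon|_A^2-{\rm tr}A}{{\rm tr}A+F}.$$

For each $\theta\in\Theta$, the event $f=0$ is null, by (S1) when $\theta$ is finite, and $Y$ has no atoms. By dominated convergence, $\Gamma_\theta(y)$ is jointly continuous in $(\theta,A,B,y)$. Given $f\le0$, the variable $\Gamma_\theta(Y)$ is uniform on $[0,\mathbb P(f\le0)]$. Hence, for every $\theta\in\Theta$, the event

$$\{f\le0,\ \Gamma_\theta(Y)\le1-\alpha\} \tag{S11}$$

has probability $1-\alpha$, and so does the same event with both inequalities strict.

Now put

$$\varepsilon_m=(\Sigma/m)^{-1/2}(\hat\psi_{\rm rt}-\psi_0),\qquad\theta_m=(\Sigma/m)^{-1/2}(\psi_0-\hat\psi_{\rm rw}).$$

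These are independent by (ii). By (i) and the compactness of $\Theta$, every subsequence has a further subsequence along which $(\varepsilon_m,\theta_m)$ converges in distribution to some $(\varepsilon,\theta)$. In the limit, $\varepsilon\sim N(0,I)$ is independent of $\theta\in\Theta$.

Standardizing by $\hat V_{\rm rt}$ multiplies both vectors by a matrix that converges in probability to $I$. This does not change the limit in $\mathbb R^p\times\Theta$. By (iii), the convergence holds jointly with $(\hat A,\hat B)$. The portmanteau theorem, applied to (S11) and to its strict version, shows that the coverage tends to $1-\alpha$ along the further subsequence. It therefore does so along the whole sequence. The claim for (3) follows from $\mathcal C_{\rm elas}\subset\mathcal S(D)$. ∎
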